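# Generic Identification of Probabilities of Causation from Componentwise Responses, without Exogeneity or Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

*Probabilities of causation* (PoC) are usually identified by assuming both exogeneity and monotonicity. We show that a vector outcome allows both to be replaced. We assume that each outcome responds to treatment through its own unknown, independent, noisy transition from its untreated value, and that treatment choice depends on the untreated outcomes through an unknown selection function of restricted form. For discrete outcomes with invertible transitions, an explicit counting condition implies that PoC are identified from observational data alone, for almost every distribution of the untreated outcomes. With binary outcomes and additive logistic selection, five outcomes suffice for the joint law of the potential outcomes, and four do not. For continuous outcomes on a cube, we prove generic identification within a nonparametric real-analytic class. Four outcomes suffice if the true transitions are injective, their singular values decay at most exponentially, and selection has at most pairwise interactions. Finally, for two or more rank-preserving outcomes and selection without the highest-order interaction, we give a closed-form formula under a nondegeneracy condition on the observed density.

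## 1 Introduction

*Probabilities of causation* (PoC) measure how often a treatment is necessary or sufficient for an outcome in the same individual [Pearl, 1999]. Tian and Pearl [2000] identified the probability of necessity and sufficiency (PNS), the probability of necessity (PN), and the probability of sufficiency (PS) for binary variables under exogeneity and monotonicity. Kawakami, Kuroki, and Tian [2024] carried this program over to continuous and vector variables, placing a total order on the outcome vector and keeping both assumptions.

The two assumptions exclude hidden confounding and opposite responses to treatment, and both are common in applications. Recent work sharpens the bounds on PoC [Shu and Li, 2026; Chaoge et al., 2026], studies other monotonicity and support restrictions [Hashimoto et al., 2026; Koch and Imai, 2026], or replaces monotonicity by several randomized trials [Wu and Mao, 2025].

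In this paper, we use the *dependence among the outcomes*, which is lost when the vector is reduced to its position in a total order. Suppose that treatment acts on each outcome separately and that confounding has a restricted form. Then a typical joint distribution of the untreated outcomes leaves only one explanation of the treated distribution. We need no experiment, instrument, or outcome known to be unaffected.

We prove three identification results.

1. **Discrete outcomes (Section 3).** With invertible componentwise transitions and a parametric selection model satisfying a counting condition, the joint law of the treatment and both potential outcomes is identified for almost every baseline distribution. For $q$ binary outcomes, the selection model may have any number of parameters below $2^{q-1}-2q$. For additive logistic selection, the exact threshold is $q=5$.
2. **Continuous outcomes (Section 4).** The same conclusion holds for nonparametric real-analytic transitions and selection functions on a cube. The true transitions must be injective. The number of outcomes required depends on the decay of their singular values and on the interaction order of selection, and can be as small as four.
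3. **Rank-preserving outcomes (Section 5).** If each of $q\ge2$ outcomes preserves ranks and selection has no $q$-way interaction, we characterize all compatible counterfactual maps. Under a condition on the observed density, the map is unique and has a closed form.

Multiple outcomes have been used against confounding before. Zhou et al. [2024] identify the marginal laws of potential outcomes when the outcomes are independent given the treatment and a latent confounder. We impose no such structure on the untreated outcomes, and we identify the joint law. Nasr-Esfahany et al. [2023] and Braun et al. [2026] identify deterministic counterfactual maps from auxiliary variables, and the latter describe the remaining ambiguity by a symmetry group. To our knowledge, no earlier result identifies PoC from the law of a treatment and an outcome vector alone when both exogeneity and monotonicity fail.

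## 2 Background and Notation

The treatment $X$ takes values $x_0,x_1$ with probabilities $\pi_0,\pi_1>0$. The outcome is $\boldsymbol Y=(Y^1,\dots,Y^q)$. The potential outcomes are $\boldsymbol Y_{x_0}$ and $\boldsymbol Y_{x_1}$, and $\boldsymbol Y=\boldsymbol Y_X$. We write $p_i$ for the density of $\boldsymbol Y$ given $X=x_i$. For discrete outcomes, densities are probability tables and integrals are sums. The data consist of $(\pi_0,\pi_1,p_0,p_1)$. Every statement may be read conditionally on a covariate value.

**Probabilities of causation.**

**Definition 2.1 (PoC).** For a measurable set $S$ of outcome values,

$$
\begin{aligned}
\mathrm{PNS}(S)&=\mathbb P(\boldsymbol Y_{x_0}\notin S,\ \boldsymbol Y_{x_1}\in S),\\
\mathrm{PN}(S)&=\mathbb P(\boldsymbol Y_{x_0}\notin S\mid \boldsymbol Y\in S,\ X=x_1),\\
\mathrm{PS}(S)&=\mathbb P(\boldsymbol Y_{x_1}\in S\mid \boldsymbol Y\notin S,\ X=x_0),
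\end{aligned}
$$

whenever the conditioning events have positive probability.

Taking $S$ to be the outcomes at or above a threshold in a total order gives the definitions of Kawakami et al. [2024]. Taking $S=\{Y^1=1\}$ for a binary $Y^1$ gives those of Pearl [1999].

**Baseline outcomes and selection.** We call $\boldsymbol U=\boldsymbol Y_{x_0}$ the *baseline*. Its density given $X=x_0$ is the observed $p_0$. We write its unobserved density given $X=x_1$ as $wp_0$, and assume $w>0$. By Bayes' rule,

$$
w(\boldsymbol u)\ \propto\ \frac{\mathbb P(X=x_1\mid \boldsymbol U=\boldsymbol u)}{\mathbb P(X=x_0\mid \boldsymbol U=\boldsymbol u)} .
$$

Exogeneity forces $w\equiv1$. Because $\int wp_0=1$, it is enough to specify $w$ up to a constant factor. This *selection function* is usually treated as an unidentified sensitivity parameter [Robins et al., 2000; Franks et al., 2020].

## 3 PoC for Discrete Vector Outcomes

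### 3.1 Problem Setup

The following assumption is used throughout the paper.

**Assumption 3.1 (Componentwise response).** Given $X$ and $\boldsymbol U=\boldsymbol u$, the components of $\boldsymbol Y_{x_1}$ are independent, and $Y^j_{x_1}$ has a law $K_j(\cdot\mid u_j)$ that depends only on $u_j$.

Assumption 3.1 holds in the structural causal model

$$
X:=f_X(\boldsymbol U,\epsilon_X),\qquad Y^j:=f_j(X,U^j,\epsilon_j),\qquad f_j(x_0,u,\epsilon)=u,
$$

with $\boldsymbol U,\epsilon_X,\epsilon_1,\dots,\epsilon_q$ mutually independent. The components of $\boldsymbol U$ may be arbitrarily dependent, and $\boldsymbol U$ confounds $X$ and $\boldsymbol Y$. Treatment may raise an outcome in some subjects and lower it in others. The assumption excludes response noise shared between outcomes, modification of one outcome's response by another's baseline value, and selection on gains beyond what $\boldsymbol U$ predicts. It is a componentwise version of the transition invariance of Wu and Mao [2025].

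Write $K=K_1\otimes\dots\otimes K_q$.

**Lemma 3.1.** *Under Assumption 3.1,*

$$
p_1=K(wp_0), \tag{1}
$$

*and $(\pi_0,\pi_1,p_0,K,w)$ determines the law of $(X,\boldsymbol Y_{x_0},\boldsymbol Y_{x_1})$. In particular,*

$$
\begin{aligned}
\mathrm{PNS}(S)&=\int_{S^c}K(S\mid \boldsymbol u)\,\{\pi_0+\pi_1w(\boldsymbol u)\}\,p_0(\boldsymbol u)\,d\boldsymbol u,\\
\mathrm{PN}(S)&=\int_{S^c}K(S\mid \boldsymbol u)\,w(\boldsymbol u)\,p_0(\boldsymbol u)\,d\boldsymbol u\Big/\int_S p_1,\\
\mathrm{PS}(S)&=\int_{S^c}K(S\mid \boldsymbol u)\,p_0(\boldsymbol u)\,d\boldsymbol u\Big/\int_{S^c}p_0 .
\end{aligned}\tag{2}
$$

**Definition 3.1 (Identification).** A model $(p_0,K,w)$ is *identified* in a class if every model of the class with the same $p_0$ and $p_1$ has the same $K$ and $w$.

In an identified model, the data determine PNS, PN, and PS for every $S$. They also determine the PNS with evidence of Kawakami et al. [2024], for almost every observed $(X,\boldsymbol Y)$.

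### 3.2 Identification Assumptions

Let $Y^j$ have $m_j\ge2$ levels. Put $m=\max_jm_j$ and $N=\prod_jm_j$. Each $K_j$ is an $m_j\times m_j$ nonnegative matrix whose columns sum to one.

If $w$ is unrestricted, confounding alone explains any positive tables $p_0,p_1$: take $K=I$ and $w=p_1/p_0$. Some restriction is therefore necessary.

**Assumption 3.2 (Selection model).** We have $w\propto w_\theta$ for an unknown $\theta$ in an open set $\Theta\subseteq\mathbb R^D$, where $\theta\mapsto w_\theta$ is a known, positive, continuously differentiable family.

Examples are logistic and probit models, with or without interactions. We call selection *additive* if $\log w(\boldsymbol u)=\sum_jh_j(u_j)$ with unrestricted $h_j$. In that case $D=\sum_j(m_j-1)$.

### 3.3 Identification Theorem

**Theorem 3.1 (Identification for discrete outcomes).** *Suppose that*

$$
mD+\sum_{j=1}^q m_j\min\{4m_j,\ m(m_j-1)\}<N. \tag{3}
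$$

*Fix any $\theta\in\Theta$ and any invertible transition matrices $K_1,\dots,K_q$. Then, for Lebesgue-almost every $p_0$, the model is identified in the class defined by Assumptions 3.1 and 3.2. Its PoC are given by (2).*

Identification is global, and the competing transition matrices need not be invertible. The phrase "almost every" is used as in latent structure models [Allman et al., 2009]. Unlike exogeneity with monotonicity, these assumptions restrict the data: under (3), the tables $p_1$ compatible with a given $p_0$ form a null set.

The next theorem limits how far (3) can be relaxed.

**Theorem 3.2 (Non-identification).** *Assume one of the following.*

**(A)** *Distinct values of $\theta$ give non-proportional $w_\theta$, and $D+\sum_jm_j(m_j-1)\ge N$.*

**(B)** *There are four binary outcomes, and selection is additive.*

*Then there is a nonempty open set of $(p_0,K,\theta)$, with all $K_j$ invertible, on which $K$ is not identified.*

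**Corollary 3.1 (Binary outcomes).** *For $q$ binary outcomes, the conclusion of Theorem 3.1 holds whenever $D<2^{q-1}-2q$. Under additive selection, it holds if and only if $q\ge5$.*

A saturated selection model has $2^q-1$ parameters. For large $q$, almost half that many can therefore be learned together with the response.

**Remark (earlier work).** Under additive selection, (1) applies a tensor product of matrices to $p_0$, so identification asks whether $p_0$ has a nontrivial tensor-product symmetry. Gour et al. [2017] proved that generic complex tensors with five or more binary indices have none, and Sauerwein et al. [2018] treated more levels. The threshold five comes from that phenomenon. General selection models have no such group structure, and our proof does not use those results.

**Remark (more treatments).** If a scalar or vector treatment takes finitely many values, compare each value $x$ with $x_0$. When the assumptions hold for every comparison, the law of $(X,\boldsymbol Y_{x_0},\boldsymbol Y_x)$ is generically identified for each $x$. The same applies in Section 4.

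## 4 PoC for Continuous Vector Outcomes

Let the outcomes lie in $[0,1]^q$. The transitions and the selection function now range over infinite-dimensional classes, so parameters can no longer be counted.

### 4.1 Identification Assumptions

A function on a closed cube is *analytic* if it extends holomorphically to a complex neighborhood of the cube.

**Assumption 4.1 (Analytic response and selection).** Each $K_j$ has an analytic transition density $K_j(y\mid u)$ on $[0,1]^2$. For a known integer $r$,

$$
\log w(\boldsymbol u)=\sum_{J\subseteq\{1,\dots,q\},\ |J|\le r}h_J(\boldsymbol u_J),
$$

where the $h_J$ are unknown analytic functions.

The next assumption replaces invertibility. It is imposed only on the true model.

**Assumption 4.2 (Limited smoothing).** Each $K_j$ is injective as an operator on $L^2[0,1]$. For some $C>0$ and $\gamma\ge1$, its singular values satisfy $s_k(K_j)\ge\exp(-Ck^\gamma)$ for all $k\ge1$.

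**Example 4.1.** Add independent noise to $U^j$ and reflect the result into $[0,1]$. For Cauchy or Gaussian noise,

$$
K_j(y\mid u)=1+2\sum_{k\ge1}e^{-bk^\gamma}\cos(\pi ky)\cos(\pi ku),
$$

with $b>0$, and with $\gamma=1$ or $\gamma=2$ respectively. Both assumptions hold for this kernel. They still hold if the result is passed through an analytic bijection of $[0,1]$ with positive derivative. The kernel is positive, so subjects cross every interior threshold in both directions and monotonicity fails.

We define "almost every" by random perturbation, following the idea of prevalence [Hunt et al., 1992]. Let $e_\alpha$, $\alpha\in\mathbb N_0^q$, be the orthonormal product Legendre polynomials on $[0,1]^q$, and put

$$
Z=\sigma\sum_\alpha2^{-|\alpha|}\xi_\alpha e_\alpha,\qquad \xi_\alpha\ \text{independent and uniform on }[-1,1].
$$

This series converges uniformly, and $|Z|$ is bounded by a constant times $\sigma$.

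**Definition 4.1.** A property holds for *almost every* $p_0$ if it holds with probability one for $p_0\propto\bar p+Z$. This is required for every continuous positive density $\bar p$ on $[0,1]^q$ and every $\sigma>0$ small enough to guarantee $|Z|\le\frac12\min\bar p$.

### 4.2 Identification Theorem

**Theorem 4.1 (Identification for continuous outcomes).** *Fix $(K,w)$ satisfying Assumptions 3.1, 4.1, and 4.2, and suppose that*

$$
q>1+\gamma\max\{2,r\}. \tag{4}
$$

*Then, for almost every $p_0$, the model is identified in the class defined by Assumptions 3.1 and 4.1. Its PoC are given by (2).*

For $\gamma=1$, any $q\ge4$ suffices, and selection may contain all interactions of order up to $q-2$. For the Gaussian response of Example 4.1 with pairwise selection, six outcomes suffice. The analyst need not know the form of the response, since every analytic transition density is admitted as a competitor.

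The proof compares two quantities at resolution $e^{-t}$. The competing models can be covered by $\exp\{O(t^{1+\max\{2,r\}})\}$ balls. A fixed wrong model matches the data with probability at most $\exp\{-c\,t^{1+(q-1)/\gamma}\}$, because an error in one outcome is replicated across the other $q-1$. Balancing covering numbers against small-ball probabilities is a technique from embedding theory [Hunt and Kaloshin, 1999]. The step specific to our problem is the replication bound, Lemma A.2.

## 5 A Variant with Rank-Preserving Outcomes

Theorems 3.1 and 4.1 do not say whether a particular $p_0$ is exceptional. If we keep monotonicity for each outcome and drop only exogeneity, we obtain a condition on the observed density and an explicit formula.

### 5.1 Identification Assumptions

Let $q\ge2$, and let $p_0$ and $p_1$ be positive and $C^q$ on their supports, which are products of open intervals.

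**Assumption 5.1 (Componentwise rank preservation).** We have $Y^j_{x_1}=T_j(U^j)$, where each $T_j$ is an increasing $C^1$ diffeomorphism between the corresponding intervals.

This is the strict structural monotonicity of Kawakami et al. [2024], in smooth form, applied to each outcome.

**Assumption 5.2 (No highest-order interaction).** The function $\log w$ is a sum of functions, each of which omits at least one coordinate.

For $i=0,1$, define

$$
\Gamma_i=\frac{\partial^q\log p_i}{\partial y_1\cdots\partial y_q},\qquad M_i=\int|\Gamma_i|,\qquad \lambda_j(y;x_i)=\frac1{M_i}\int_{\{y_j<y\}}|\Gamma_i| ,
$$

where the last quantity requires $0<M_i<\infty$. For $q=2$, $\Gamma_i$ is the local dependence function of Holland and Wang [1987]. Its invariance to additive selection is the familiar invariance of odds ratios in case-control sampling [Prentice and Pyke, 1979].

### 5.2 Identification Theorem

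**Theorem 5.1 (Closed-form identification).** *Let Assumption 5.1 hold, and write $T=(T_1,\dots,T_q)$.*

**(A)** *A map $T$ of this form is compatible with $p_0$, $p_1$, and Assumption 5.2 if and only if*

$$
\Gamma_1(T(\boldsymbol u))\prod_jT_j'(u_j)=\Gamma_0(\boldsymbol u)\quad\text{for all }\boldsymbol u. \tag{5}
$$

**(B)** *Suppose that Assumption 5.2 holds, $0<M_0<\infty$, and each $\lambda_j(\cdot;x_0)$ is strictly increasing. Then the model is identified, with*

$$
T_j=\lambda_j(\cdot;x_1)^{-1}\circ\lambda_j(\cdot;x_0).
$$

**(C)** *Without Assumption 5.2, suppose that $0<M_0,M_1<\infty$. Let $\varepsilon=\int|\partial_1\cdots\partial_q\log w|$, with the derivative taken in the distributional sense. Then, for all $j$ and $y$,*

$$
|\lambda_j(T_j(y);x_1)-\lambda_j(y;x_0)|\le\varepsilon/M_1 .
$$

Under (B), the PNS with evidence for outcome $j$ is

$$
\mathbb P(Y^j_{x_0}<y\le Y^j_{x_1}\mid\boldsymbol Y=\boldsymbol y',X=x')=\mathbb I\big(\lambda_j(y;x_1)\le\lambda_j(y_j';x')<\lambda_j(y;x_0)\big).
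$$

This has the form of Corollary 5.1 in Kawakami et al. [2024]. Replacing their conditional distribution function by $\lambda_j$ removes the confounding.

**Corollary 5.1.** *Let $q=2$, let Assumptions 5.1 and 5.2 hold, and let $p_0$ be positive and analytic on the closure of a bounded rectangle. Then the model is identified if and only if $Y^1$ and $Y^2$ are dependent given $X=x_0$.*

Gaussian densities on $\mathbb R^2$ are exceptional. There $\Gamma_0$ is constant, so by (A) the map $T$ may be composed with any translation.

## 6 Illustration

Consider binary outcomes with $\mathbb P(Y^1=1\mid x_0)=1/2$ and $\mathbb P(Y^1=1\mid x_1)=3/4$, and let $S=\{Y^1=1\}$. The three models below all reproduce these values. Let $Y^2$ be correlated with $Y^1$ at baseline and, for simplicity, unaffected by treatment. The last column is the ratio of $\mathrm{Cov}(Y^1,Y^2\mid x_1)$ to $\mathrm{Cov}(Y^1,Y^2\mid x_0)$.

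| Explanation | $K_1(1\vert0)$ | $K_1(1\vert1)$ | $w$ | PNS | PN | Covariance ratio |
|---|---|---|---|---|---|---|
| Confounding only | 0 | 1 | $\propto3^{u_1}$ | 0 | 0 | $3/4$ |
| Monotone effect | $1/2$ | 1 | 1 | $1/4$ | $1/3$ | $1/2$ |
| Non-monotone effect | 1 | $1/2$ | 1 | $1/2$ | $2/3$ | $-1/2$ |

The classical formulas return the second row in all three cases, whereas the dependence between the outcomes separates the rows. By Corollary 3.1, with five binary outcomes the true model is generically separated from all competitors, even when every outcome is affected and enters additive selection.

Kawakami et al. [2024] analyze three test scores with 21 levels each. With additive selection, (3) reads $6552<9261$, so Theorem 3.1 covers an outcome of that format. This concerns the population distribution only. Their 649 students are far too few to estimate the full table.

## 7 Conclusion

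Under componentwise responses and restricted selection, the dependence among sufficiently many outcomes generically identifies PoC without exogeneity or monotonicity. Under componentwise rank preservation, two outcomes can suffice, with an explicit formula.

Assumption 3.1 is a substantive cross-world restriction. Testing its observable implications cannot confirm it. We have not studied estimation, and generic identification gives no uniform control near the exceptional distributions. Convergence rates, the optimality of (4), and responses with noise shared across outcomes remain open.

## Appendix A: Proofs

### A.1 Proofs in Section 3

**Proof of Lemma 3.1.** Given $X=x_0$ or $X=x_1$, the density of $\boldsymbol U$ is $p_0$ or $wp_0$, respectively. Given $(X,\boldsymbol U)$, the law of $\boldsymbol Y_{x_1}$ is $K(\cdot\mid\boldsymbol U)$. This specifies the joint law, and (1) and (2) follow by integration. ∎

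For a square matrix $G$, its *off-diagonal rank* is the largest size of an invertible submatrix $G[R,C]$ whose row and column index sets satisfy $R\cap C=\emptyset$. It is zero exactly when $G$ is diagonal.

**Lemma A.1.** *Let $G$ be an $n\times n$ matrix with column sums one and off-diagonal rank $t$, attained at $(R,C)$. Then $G$ is a rational function of at most $\min\{4tn,\,n(n-1)\}$ of its entries. This function depends only on $(R,C)$ and is defined wherever $G[R,C]$ is invertible. If $t=0$, then $G=I$.*

*Proof.* Keep the off-diagonal entries whose row or column index belongs to $R\cup C$. Their number satisfies the stated bound. If $a\ne b$ lie outside $R\cup C$, then $G[R\cup\{a\},C\cup\{b\}]$ is singular by maximality of $t$. Hence

$$
G[a,b]=G[a,C]\,G[R,C]^{-1}\,G[R,b],
$$

which involves only kept entries. The column sums then determine the diagonal. ∎

**Proof of Theorem 3.1.** Write $W_\theta=\operatorname{diag}(w_\theta)$. A competitor $(K',\theta')$ gives the same $p_1$ at $p_0\propto p$ exactly when

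$$
KW_\theta p=c\,K'W_{\theta'}p\quad\text{for some }c>0. \tag{6}
$$

This condition is invariant under scaling of $p$, and the boundary of the simplex is null. It therefore suffices to find a null exceptional set in $(0,\infty)^N$.

*Step 1: reduction to invertible competitors.* The $j$-th flattening of a table is the $m_j\times(N/m_j)$ matrix whose rows are indexed by coordinate $j$. Condition (3) implies $m_j^2<N$. Thus, outside a null set, every flattening of $W_\theta p$ has full row rank. The same holds for $KW_\theta p$, since the $K_j$ are invertible.

The columns of the $j$-th flattening of the right side of (6) lie in the range of $K'_j$. So each $K_j'$ is invertible. Put $G_j=K_j^{-1}K_j'$ and $G=\bigotimes_jG_j$. Each $G_j$ is invertible with column sums one, and (6) becomes

$$
W_\theta p=c\,GW_{\theta'}p. \tag{7}
$$

If every $G_j$ is diagonal, then $G=I$ and $w_\theta=cw_{\theta'}$, so the two models coincide. It remains to show that the $p$ satisfying (7) with some non-diagonal $G_j$ form a null set.

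*Step 2: counting competitors.* Let $t_j$ be the off-diagonal rank of $G_j$, attained at $(R_j,C_j)$. There are finitely many choices of these sets, so fix one. Let $\beta=\max_jt_j/m_j>0$, and relabel so that the maximum is attained at $j=1$.

By Lemma A.1, $(G,\theta')$ is a $C^1$ function of a parameter $\zeta$ in an open subset of $\mathbb R^\delta$. We restrict this open set so that all $G_j$ are invertible. Using $t_j\le\beta m_j$ and $1\le\beta m$,

$$
\begin{aligned}
\delta&\le D+\sum_j\min\{4t_jm_j,\ m_j(m_j-1)\}\\
&\le\beta\Big[mD+\sum_jm_j\min\{4m_j,\ m(m_j-1)\}\Big]<\beta N .
\end{aligned}
$$

Since $\beta N=t_1N/m_1$ is an integer, $\delta+1\le\beta N$.

*Step 3: solving for part of $p$.* Flatten along coordinate 1. Write $R=R_1$, $C=C_1$, $H=G_2\otimes\dots\otimes G_q$, and $v=W_{\theta'}p$. The rows of (7) indexed by $R$ give

$$
v[C]=G_1[R,C]^{-1}\Big\{c^{-1}(W_\theta p)[R]\,(H^{\top})^{-1}-G_1[R,C^c]\,v[C^c]\Big\}.
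$$

Since $R\cap C=\emptyset$, the right side does not involve $p[C]$. The $\beta N$ coordinates $p[C]$ are therefore determined by the other variables. That is, $p=\Psi(\zeta,c,p[C^c])$ for a $C^1$ map $\Psi$ into $\mathbb R^N$, defined on an open set of dimension $\delta+1+N-\beta N\le N$.

Equation (7) also requires $\det(W_\theta-cGW_{\theta'})=0$. For each $\zeta$, this polynomial in $c$ is nonzero at $c=0$, so it has finitely many roots. By Fubini's theorem, $(\zeta,c,p[C^c])$ lies in a null subset of the domain of $\Psi$. A $C^1$ map from dimension at most $N$ into $\mathbb R^N$ sends null sets to null sets. This completes the proof. ∎

For the comment after the theorem, note that (3) gives $D+\sum_jm_j(m_j-1)<N/2\le N-1$. For fixed $p_0$, the compatible $p_1$ thus lie in a $C^1$ image of lower dimension than the simplex.

**Proof of Theorem 3.2.** (A) Consider the derivative of $(K,\theta)\mapsto p_1$, over positive $p_0$ and $K_j$ with positive entries. Its rank is maximal on a nonempty open set of $(p_0,K,\theta)$. Shrink this set so that all $K_j$ are invertible.

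The rank is at most $N-1$, which is less than the number of parameters in $(K,\theta)$. At each point of the set, the constant rank theorem gives $(K',\theta')\ne(K,\theta)$ with the same $p_0$ and $p_1$. If $K'=K$, then (1) makes $w_{\theta'}$ proportional to $w_\theta$, so $\theta'=\theta$. Hence $K'\ne K$.

(B) Let $F$ be the $2\times2$ swap matrix, with eigenvectors $a=(1,1)^\top$ and $b=(1,-1)^\top$. Let $V^+$ and $V^-$ be the eigenspaces of $F^{\otimes4}$ for $+1$ and $-1$. They are spanned by the products of $a$'s and $b$'s with an even or odd number of $b$'s, respectively. The table

$$
p^*=\tfrac1{16}\big(a^{\otimes4}+\tfrac12b^{\otimes4}\big)
$$

is positive and lies in $V^+$.

Consider the map $(g_1,\dots,g_4,v)\mapsto(\bigotimes_jg_j)v$ on $\mathrm{GL}_2(\mathbb R)^4\times V^+$, at the point $(I,I,I,I,p^*)$. The image of its derivative contains $V^+$. Varying $g_j$ in the direction $(a\mapsto b,\ b\mapsto0)$ gives a multiple of the product with a single $b$ at position $j$. The direction $(b\mapsto a,\ a\mapsto0)$ gives a multiple of the product with a single $a$ there. These eight products form a basis of $V^-$, so the map is a submersion.

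It follows that every $p_0$ near $p^*$ is fixed by $\bigotimes_jF_j$, where $F_j=g_jFg_j^{-1}$ is close to $F$.

Now let $(K,w)$ range over a small neighborhood of a model with positive invertible $K_j$, and write $w=\prod_jw_j$. The matrices $K_j\operatorname{diag}(w_j)F_j$ have positive entries. They therefore factor as $K_j'\operatorname{diag}(w_j')$, with $K'_j$ a transition matrix and $w_j'>0$. The model $(p_0,K',\prod_jw_j')$ has the same $p_1$. But $K_j'$ is close to $K_jF$, which differs from $K_j$. ∎

**Proof of Corollary 3.1.** For binary outcomes, (3) is $2D+4q<2^q$. With $D=q$, this holds exactly when $q\ge5$. For $q\le3$ we have $3q\ge2^q$, so Theorem 3.2(A) applies. For $q=4$, Theorem 3.2(B) applies. ∎

### A.2 Proofs in Section 4

For an integer $B\ge1$, let $\mathcal H_B^k$ be the real functions on $[0,1]^k$ that extend holomorphically, with modulus at most $B$, to the product of the complex $1/B$-neighborhoods of $[0,1]$. Let $V_\ell$ be the polynomials of degree less than $\ell$ in each variable, and let $P_\ell$ be the $L^2$ projection onto $V_\ell$. We use two standard facts, with constants depending only on $B$ and $k$.

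**(F1)** For $f\in\mathcal H_B^k$, we have $\|f-P_\ell f\|_\infty\le Ce^{-c\ell}$.

This follows from the geometric decay of Chebyshev coefficients [Trefethen, 2013, Theorem 8.1], applied in each variable, together with $\|P_\ell g\|_\infty\le\ell^k\|g\|_2$. The last inequality holds because the univariate Legendre polynomials satisfy $\sum_{i<\ell}e_i(u)^2\le\ell^2$.

**(F2)** For $t\ge1$, the class $\mathcal H_B^k$ can be covered by $\exp(Ct^{k+1})$ sets of sup-norm diameter at most $e^{-t}$ [Kolmogorov and Tikhomirov, 1959].

Indeed, by (F1) it suffices to round $O(t^k)$ coefficients to precision $e^{-O(t)}$.

Let $A$ be the integral operator on $L^2([0,1]^q)$ with kernel

$$
A(\boldsymbol y,\boldsymbol u)=w(\boldsymbol u)\prod_jK_j(y_j\mid u_j),
$$

and define $A'$ likewise for a competitor $(K',w')$. Put $p=\bar p+Z$. After absorbing a constant into $h'_\emptyset$, the competitor reproduces the data exactly when $A'p=Ap$.

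Take $B$ large enough that the true $K_j$ and $h_J$ belong to the classes $\mathcal H_B$. Let $\mathcal A_B$ be the set of competitors whose $K'_j$ and $h_J'$ also belong to these classes, and which satisfy

$$
\|K_1'(\cdot\mid a)-K_1(\cdot\mid a)\|_2\ge1/B\quad\text{for some }a\in[0,1].
$$

Every competitor with $K_1'\ne K_1$ lies in some $\mathcal A_B$. Constants below may depend on $B$, $\sigma$, and the true model, but not on $n$ or on the competitor.

**Lemma A.2.** *There are constants $C_1,C_2$ with the following property. For every $n\ge1$ and $A'\in\mathcal A_B$, with $\ell=\lceil C_1n^\gamma\rceil$, the restriction of $A-A'$ to $V_\ell$ has at least $n^{q-1}$ singular values of size at least $\exp(-C_2n^\gamma)$.*

*Proof.* Choose $a$ as in the definition of $\mathcal A_B$. Put $f=K_1(\cdot\mid a)$ and $f'=K_1'(\cdot\mid a)$. Both integrate to one, so $|1-z|\le\|f-zf'\|_2$ for every real $z$. Therefore

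$$
1/B\le\|f-f'\|_2\le(1+B)\,\|f-zf'\|_2 .
$$

Let $\varphi$ be the normalized component of $f$ orthogonal to $f'$. Then $\|\varphi\|_2=1$, $\langle\varphi,f'\rangle=0$, and $\langle\varphi,f\rangle\ge\eta:=1/\{B(1+B)\}$.

Let $\Phi$ integrate against $\varphi(y_1)$, so that $\|\Phi\|\le1$. Write $\boldsymbol u=(u_1,\boldsymbol v)$, and let $\Lambda(\boldsymbol y_{-1};\boldsymbol u)$ be the kernel of $\Phi(A-A')$. At $u_1=a$ the competitor's contribution vanishes:

$$
\Lambda(\boldsymbol y_{-1};a,\boldsymbol v)=\langle\varphi,f\rangle\,w(a,\boldsymbol v)\prod_{j\ge2}K_j(y_j\mid u_j).
$$

Let $Q$ be the operator on $L^2([0,1]^{q-1})$ with this kernel, and put $\nu=n^{q-1}$. The singular values of a tensor product are the products of those of its factors. Assumption 4.2 therefore gives

$$
s_\nu(Q)\ge\eta\,(\min w)\prod_{j\ge2}s_n(K_j)\ge s:=\eta\,(\min w)\,e^{-C(q-1)n^\gamma}.
$$

We now reproduce this slice using polynomials. Put $\kappa=\sum_{i<\ell}e_i(a)e_i$, and define $E:L^2([0,1]^{q-1})\to V_\ell$ by $Eg=\kappa\otimes P_\ell g$. Then $\|E\|\le\ell$. Since $\kappa$ evaluates polynomials of degree less than $\ell$ at $a$, the operator $\Phi(A-A')E$ has kernel $(P_\ell\Lambda)(\boldsymbol y_{-1};a,\boldsymbol v)$, where the projection acts on $\boldsymbol u$.

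The functions $\Lambda(\boldsymbol y_{-1};\cdot)$ lie in a fixed class $\mathcal H^q_{B'}$, uniformly in $\boldsymbol y_{-1}$ and $A'$. By (F1),

$$
\|\Phi(A-A')E-Q\|\le C'e^{-c\ell}\le s/2
$$

once $C_1$ is large enough. Hence $s_\nu(\Phi(A-A')E)\ge s/2$. It follows that

$$
s_\nu\big((A-A')|_{V_\ell}\big)\ge s/(2\ell)\ge\exp(-C_2n^\gamma)
$$

for a suitable $C_2$. ∎

**Proof of Theorem 4.1.** Fix $B$. Take $n$, $\ell$, and $\nu=n^{q-1}$ as in Lemma A.2.

*Step 1: one competitor.* Fix $A'\in\mathcal A_B$. Condition on the coefficients $\xi_\alpha$ with $e_\alpha\notin V_\ell$. Then $(A-A')p=L\xi+b$, where $b$ is fixed and $\xi$ is uniform on $[-1,1]^{\ell^q}$. Each coordinate of $\xi$ enters $Z$ with weight at least $\sigma2^{-q\ell}$. By Lemma A.2,

$$
s_\nu(L)\ge\tau:=\exp(-C_3n^\gamma).
$$

Project onto the first $\nu$ left singular vectors of $L$. This gives a $\nu\times\ell^q$ matrix $\tilde L$ with $\det(\tilde L\tilde L^\top)\ge\tau^{2\nu}$. By the Cauchy–Binet formula, some $\nu\times\nu$ minor of $\tilde L$ has absolute value at least $(\tau\ell^{-q/2})^\nu$.

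Condition also on the coordinates of $\xi$ outside this minor. The projected vector is then uniform on a parallelepiped of volume at least $(2\tau\ell^{-q/2})^\nu$. A ball of radius $2e^{-t}$ in $\mathbb R^\nu$ has volume at most $(4e^{-t})^\nu$. Therefore

$$
\mathbb P\big(\|(A-A')p\|_2\le2e^{-t}\big)\le\big(2e^{-t}\ell^{q/2}/\tau\big)^\nu\le e^{-t\nu/2}, \tag{8}
$$

where $t=C_4n^\gamma$ and $C_4$ is sufficiently large.

*Step 2: all competitors.* Put $d=\max\{2,r\}$. On $\mathcal A_B$, the kernel $A'$ is a sup-norm Lipschitz function of finitely many functions, each with at most $d$ arguments. By (F2), there is a subset of $\mathcal A_B$ with at most $\exp(Ct^{d+1})$ elements that approximates every kernel in $\mathcal A_B$ within $e^{-t}$.

Suppose that $A'p=Ap$ for some $A'\in\mathcal A_B$. Since $\|p\|_1\le2$, some element $A''$ of this subset satisfies $\|(A-A'')p\|_2\le2e^{-t}$. By (8), this event has probability at most

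$$
\exp\big(Ct^{d+1}-t\nu/2\big)=\exp\big\{t\,(C'n^{\gamma d}-n^{q-1}/2)\big\}.
$$

By (4), this tends to zero as $n\to\infty$. So, almost surely, no member of $\mathcal A_B$ reproduces the data.

*Step 3: conclusion.* Take the union over $B$, and repeat the argument with each outcome in place of the first. Almost surely, every competitor that reproduces the data has $K'=K$. It then satisfies $K((w-w')p)=0$. A tensor product of injective Hilbert space operators is injective, and $p>0$. Hence $w'=w$. ∎

### A.3 Proofs in Section 5

**Proof of Theorem 5.1.** By the change-of-variables formula,

$$
\log w(\boldsymbol u)=\log p_1(T(\boldsymbol u))+\sum_j\log T_j'(u_j)-\log p_0(\boldsymbol u). \tag{9}
$$

For a compact box $R$, let $\Delta_Rg$ be the alternating sum of $g$ over the $2^q$ corners of $R$. It vanishes when $g$ omits a coordinate. It equals $\int_R\partial_1\cdots\partial_qg$ when $g$ is $C^q$. Since $q\ge2$ and $T(R)$ is a box, (9) gives

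$$
\Delta_R\log w=\int_{T(R)}\Gamma_1-\int_R\Gamma_0=\int_R\psi,\qquad \psi:=(\Gamma_1\circ T)\prod_jT_j'-\Gamma_0 . \tag{10}
$$

(A) Under Assumption 5.2, the left side of (10) vanishes for every $R$. The continuous function $\psi$ is therefore zero, which is (5).

Conversely, suppose that $T$ satisfies (5), and define $w$ by (9). Then $wp_0$ is a probability density that $T$ carries to $p_1$, and $\Delta_R\log w=0$ for every $R$. Take $R$ with opposite corners $\boldsymbol u$ and a fixed point $\boldsymbol u^0$. This expresses $\log w(\boldsymbol u)$ as a signed sum of terms, each with at least one coordinate fixed at its value in $\boldsymbol u^0$. So Assumption 5.2 holds.

(B) Take absolute values in (5), and integrate over the whole support and over $\{u_j<y\}$. This gives $M_1=M_0$ and $\lambda_j(T_j(y);x_1)=\lambda_j(y;x_0)$. Strict monotonicity determines $T_j$, and (9) then determines $w$.

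(C) By (10), $\psi$ is the distributional mixed derivative of $\log w$. Put $\chi=|\Gamma_1\circ T|\prod_jT_j'-|\Gamma_0|$, so that $\int|\chi|\le\int|\psi|=\varepsilon$. With $\lambda=\lambda_j(y;x_0)$,

$$
M_1\lambda_j(T_j(y);x_1)=M_0\lambda+\int_{\{u_j<y\}}\chi,\qquad M_1=M_0+\int\chi .
$$

Hence

$$
M_1\{\lambda_j(T_j(y);x_1)-\lambda\}=\int\{\mathbb I(u_j<y)-\lambda\}\,\chi ,
$$

and the right side has absolute value at most $\varepsilon$. ∎

**Proof of Corollary 5.1.** The function $\Gamma_0$ is bounded and analytic. It vanishes identically exactly when $p_0$ is a product density.

If $\Gamma_0$ does not vanish identically, its zero set is null. Then $0<M_0<\infty$, both $\lambda_j(\cdot;x_0)$ are strictly increasing, and Theorem 5.1(B) applies.

If $\Gamma_0\equiv0$, then (5) for the true map gives $\Gamma_1\equiv0$. Every map allowed by Assumption 5.1 then satisfies (5), so $T$ is not identified. ∎
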